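# Small-loss Adaptive Regret for Exp-concave Functions in $O(d^2+d\log T)$ Memory and Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Newton Step (ONS) keeps one $d\times d$ matrix and has logarithmic regret for exp-concave functions. Known algorithms with polylogarithmic regret on every interval run a number of copies of it that grows with the horizon $T$. We show that this overhead can be removed. For gradients bounded by $G$ and a domain of diameter $D$, we give a deterministic algorithm with regret $O(d(1/\alpha+GD)\log T)$ on every interval where the functions are $\alpha$-exp-concave, without knowing $\alpha$. With exact arithmetic inside each round, it needs $O(d^2+d\log T)$ words of memory and as many amortized operations per round, plus one gradient and one Euclidean projection. For $d\ge\log T$, this is the cost of a single ONS. If the functions are nonnegative and smooth on $\mathbb R^d$, the horizon in the regret bound is replaced by the loss of the best fixed decision so far. The same algorithm has a dimension-free bound for general convex functions. The main tool is a data structure that maintains $O(\log T)$ Newton matrices in the space of $O(1)$ of them.

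## 1. Introduction

In online convex optimization (OCO), a learner picks $\mathbf w_t$ from a convex set $\mathcal W\subseteq\mathbb R^d$ and then pays $f_t(\mathbf w_t)$ for a convex function $f_t$. When the environment changes, one asks for small *adaptive regret* (Hazan & Seshadhri, 2009), that is, for a bound on

$$\mathrm{Regret}([r,s])=\sum_{t=r}^s f_t(\mathbf w_t)-L^*_{r,s},\qquad L^*_{r,s}=\min_{\mathbf w\in\mathcal W}\sum_{t=r}^s f_t(\mathbf w),$$

on all intervals $[r,s]\subseteq[T]$ at once.

For exp-concave functions, ONS has regret $O(d\log T)$ on the single interval $[1,T]$ (Hazan et al., 2007). Adaptive algorithms start copies of ONS at different times and combine them. Yang et al. (2024) use this approach to obtain the small-loss bound $O(d\log L^*_{1,s}\log L^*_{r,s})$ for smooth functions. Their algorithm FLHS holds up to $O(\log T)$ matrices. Their universal algorithm USIA, which does not know $\alpha$, holds $O(\log^2T)$. They reduce the number of gradient queries to one, but each matrix must still be stored and updated. Lu & Hazan (2022) single out this kind of overhead as the main open problem in dynamic online learning.

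We ask whether learning on every interval has to cost more than learning on one. Our algorithm, Stacked Online Newton Step (SONS), shows that it does not, up to constants and amortization, when $d\ge\log T$. For bounded gradients and a bounded domain, it has the $O(d\log T)$ regret of ONS on every interval, with the memory and amortized time of ONS, and it does not need $\alpha$. For functions that are nonnegative and smooth on $\mathbb R^d$, the bound becomes $O(d\log L^*_{1,s})$.

*Table 1. Results for exp-concave functions, with $\alpha$, $G$, $D$ and the smoothness treated as constants. Bounds involving $L^*$ need nonnegative smooth functions. Costs exclude gradients and projections, and our time bound is amortized.*

| Method | Regret on $[r,s]$ | Memory, and time per round | Needs $\alpha$ |
|---|---|---|---|
| ONS | $d\log T$, for $r=1$ only | $d^2$ | yes |
| FLH (Hazan & Seshadhri, 2009) | $d\log T$ | $d^2T$ | yes |
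| Pruned FLH (same paper) | $d\log^2T$ | $d^2\log T$ | yes |
| Lu & Hazan (2022) | $d(s-r+1)^{\epsilon}\log T/\epsilon$ | $d^2\log\log T/\epsilon$ | yes |
| FLHS (Yang et al., 2024) | $d\log L^*_{1,s}\log L^*_{r,s}$ | $d^2\log T$ | yes |
| USIA (Yang et al., 2024) | $d\log L^*_{1,s}\log L^*_{r,s}$ | $d^2\log^2T$ | no |
| **SONS (this work)** | $d\log T$ and $d\log L^*_{1,s}$ | $d^2+d\log T$ | no |

**Technical Challenge.** The matrices of ONS copies with different starting times form a chain in the positive semidefinite order. We show that each matrix can be described from its neighbor, up to a constant factor, with $O(1)$ bits per entry on average. The difficulty is to keep this description up to date. Deleting an entry forces us to round all younger entries again, and the errors compound both along the chain and over time. We allow a matrix to lose a factor as large as $\mathrm{poly}(T)$, but only downward, so that the error costs only its log-determinant in regret. We then choose where to compact the chain so that every starting time loses $O(d\log T)$ in total.

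## 2. Related Work

### 2.1. Adaptive Regret

Trade-offs between adaptive regret and the number of experts are studied by Hazan & Seshadhri (2009), György et al. (2012), Zhang et al. (2018) and Lu & Hazan (2022). See Yang et al. (2026a) for a recent account. In these results, a constant number of ONS copies gives regret polynomial in $T$. Zhao et al. (2022) reduce the number of projections to one while keeping all experts. We take the use of a data-dependent clock from Zhang et al. (2019) and Yang et al. (2024).

### 2.2. Universal Algorithms

Bounds of the form (7) below, which adapt to unknown exp-concavity, are due to van Erven & Koolen (2016). Zhang et al. (2021) extend them to intervals with $O(\log^2T)$ experts. Yang et al. (2026b) remove the ensemble over curvatures for *static* regret by lifting the domain to a cone.

We use a similar lifting, which goes back to Abernethy et al. (2011), with the gradient correction of Cutkosky & Orabona (2018) and Cutkosky (2020). Viewing experts as gamblers who cannot jointly profit is the idea of defensive forecasting (Vovk et al., 2005).

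### 2.3. Streaming Algorithms

Merging starting times with similar statistics is the principle of smooth histograms (Braverman & Ostrovsky, 2007). Braverman et al. (2020) approximate covariance matrices on sliding windows by storing sampled rows. We borrow binary grouping from Bentley & Saxe (1980), and refreshing a matrix when its determinant doubles from Abbasi-Yadkori et al. (2011). To our knowledge, the compressed stack of Section 3.4 and its compaction rule are new.

## 3. Main Results

We describe the components of SONS and then state its guarantees. The proofs are in the appendices.

### 3.1. Preliminaries

**Assumption 3.1.** Each $f_t$ is convex, and $\|\nabla f_t(\mathbf w)\|\le G$ on $\mathcal W$.

**Assumption 3.2.** The set $\mathcal W$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$.

**Assumption 3.3** (for small-loss bounds only). $\|\nabla f_t(\mathbf w)\|^2\le4Hf_t(\mathbf w)$ on $\mathcal W$.

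Assumption 3.3 holds when $f_t$ is nonnegative and $H$-smooth on $\mathbb R^d$ (Srebro et al., 2010). We write $\mathbf g_t=\nabla f_t(\mathbf w_t)$ and $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$. From here on, $O(\cdot)$ hides only absolute constants.

**Lemma 3.4** (Hazan et al., 2007, Lemma 3). *Let Assumptions 3.1 and 3.2 hold, let $e^{-\alpha f_t}$ be concave on $\mathcal W$, and put $\beta=\frac12\min\{\frac1{4GD},\alpha\}$. Then for all $\mathbf w\in\mathcal W$,*

$$f_t(\mathbf w_t)-f_t(\mathbf w)\le\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle-\tfrac\beta2\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle^2 .$$

**Cost Model.** Everything kept from one round to the next is stored in words of $O(\log(dT))$ bits. Inside a round we use exact real arithmetic at unit cost, on scratch registers that also count as memory. As is usual for ONS, an eigendecomposition or the maximization of a concave quadratic over a ball costs $O(d^3)$.

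### 3.2. From Regret to Betting

Rescale so that $G=D=1$, and let $n=d+1$. In each round the algorithm forms a vector $\boldsymbol\theta_t=(\mathbf z,\tau)\in\mathbb R^d\times\mathbb R$. It turns this vector into a decision $\mathbf w_t$ and a feedback vector $\mathbf v_t\in\mathbb R^n$ as follows.

- If $\tau\le0$, play $\mathbf w_t=\mathbf 0$ and set $\mathbf v_t=\frac14(\mathbf 0,\|\mathbf g_t\|)$.
- If $\tau>0$, play the Euclidean projection $\mathbf w_t$ of $\mathbf z/\tau$ onto $\mathcal W$. Let $\boldsymbol\nu$ be the unit vector along $\mathbf z/\tau-\mathbf w_t$, or $\mathbf 0$ if this difference vanishes. Set
$$\tilde{\mathbf g}=\mathbf g_t+\max\{0,-\langle\mathbf g_t,\boldsymbol\nu\rangle\}\boldsymbol\nu,\qquad \mathbf v_t=\tfrac14\big(-\tilde{\mathbf g},\langle\tilde{\mathbf g},\mathbf w_t\rangle\big).$$

**Lemma 3.5.** *We have $\|\mathbf v_t\|\le\|\mathbf g_t\|/2$ and $\langle\boldsymbol\theta_t,\mathbf v_t\rangle\le0$. For all $\mathbf w\in\mathcal W$,*

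$$\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle\le4\langle\mathbf v_t,(\mathbf w,1)\rangle\le1 .$$

Each of our experts has a positive *wealth* $\omega$. It places a *bet* in $\mathbb R^n$, and its wealth changes by the inner product of the bet with $\mathbf v_t$. We let $\boldsymbol\theta_t$ be the sum of all bets. By Lemma 3.5, the total wealth never exceeds the total amount we have deposited with the experts.

For an interval $J$, define

$$\mathbf y_J=\sum_{t\in J}\mathbf v_t,\qquad N_J=\sum_{t\in J}\mathbf v_t\mathbf v_t^\top,\qquad V_J=\operatorname{tr}N_J,$$

and call $V_J$ the *variance* of $J$. Let $B$ be a fixed symmetric matrix. Betting $2B\mathbf y$ throughout $J$, where $\mathbf y$ is the sum of the earlier vectors of $J$, earns exactly

$$\mathbf y_J^\top B\mathbf y_J-\operatorname{tr}(BN_J).\tag{1}$$

The algorithm proceeds in *runs* with parameters $K=4,16,64,\dots$. A run ends when its variance reaches $2^K$. A run is divided into *periods*, each of which ends when its variance reaches $n^2K$. An *epoch* consists of $\sqrt K$ consecutive periods. A run therefore has fewer than $2^K$ epochs.

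### 3.3. Two Kinds of Experts

**Ball Experts.** The ball expert of radius $\rho\ge1$ starts with wealth 1 and works in *phases*. Let $\omega$ be its wealth at the start of the phase, and $\mathbf y$ the sum of the vectors of the phase so far. It bets $\omega\mathbf y/(2\rho^2)$. The phase ends with an *exit* when $\|\mathbf y\|\ge2\rho$. Otherwise it ends with a *timeout* when its variance reaches $\rho^2$. After a timeout we deposit 1.

**Lemma 3.6.** *Suppose that the wealth of this expert stays below $2^{3K}$. Then each interval $J$ of the run meets $O(V_J/\rho^2+K)$ phases, and $\|\mathbf y_J\|=O(V_J/\rho+\rho K)$.*

**Newton Experts.** A Newton expert has a center $\mathbf c$ in the unit ball and a matrix $A\succeq n\mathbf I$. It works in *stages*. Let $\omega,\mathbf c,A$ be its values at the start of the stage, and let $\mathbf y,N$ be the sums over the stage so far. With $\varepsilon=1/(250n)$, it bets

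$$\omega\big[\varepsilon\mathbf c+2(\varepsilon^2\mathbf c\mathbf c^\top+\varepsilon A^{-1})\mathbf y\big].\tag{2}$$

When the stage closes, its new wealth $\omega'$ is computed from (1), and

$$A'=A+N,\qquad \mathbf c'=\operatorname*{argmax}_{\|\mathbf u\|\le1}\ \big\{\langle\mathbf y,\mathbf u\rangle-\|\mathbf u\|_N^2-\|\mathbf u-\mathbf c\|_A^2\big\}.\tag{3}$$

A stage is *short* if $\|\mathbf y\|\le5n$, $\operatorname{tr}N\le2n^2$ and $N\preceq2A$ hold throughout it.

**Lemma 3.7.** *In a short stage the wealth stays positive, and for all $\|\mathbf u\|\le1$,*

$$\langle\mathbf y,\mathbf u\rangle-\|\mathbf u\|_N^2\le\|\mathbf u-\mathbf c\|_A^2-\|\mathbf u-\mathbf c'\|_{A'}^2+250n\ln\frac{\omega'}{\omega}+4\ln\frac{\det A'}{\det A}.\tag{4}$$

If several Newton experts share their stages, their bets add up to $\mathbf b+B\mathbf y$ for one vector $\mathbf b$ and one matrix $B$. Their individual matrices are needed only when a stage closes.

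### 3.4. A Compressed Stack of Matrices

For $X\succ0$, let $\phi(X)=\frac1n\log_2\det X$. We first describe one matrix relative to another.

**Lemma 3.8.** *Given $F\succ0$ and $X\succeq0$, one can compute a code of $O\big(n^2(1+\phi(F+X)-\phi(F))\big)$ bits that, together with $F$, determines a symmetric matrix $[X]_F$ with*

$$-F/10\preceq[X]_F-X\preceq F/10 .$$

*Apart from writing and reading the bits, encoding takes $O(n^4)$ time and decoding takes $O(n^3)$ time. Both use $O(n^2)$ registers.*

**The Stack.** The stack represents a chain $M_0\succeq M_1\succeq\dots\succeq M_m\succ0$. Entry $i\ge1$ is a Newton expert with matrix $n\mathbf I+M_i$, and larger indices are younger. Centers and wealths are stored explicitly, but among the matrices only $M_0$ is. Entry $i$ holds codes for a *frame* $F_i$ and for the difference $M_{i-1}-M_i$. Adding a matrix to $M_0$ therefore adds it exactly to every $M_i$. Initially $m=0$ and $M_0=F_0=2^{-K}\mathbf I$.

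For $0\prec X\preceq M_m$, the operation $\mathrm{Push}(X)$ appends an entry holding the three codes in

$$U=F_m+[X]_{F_m},\qquad F_{m+1}=\big([X^{-1}]_{U^{-1}}\big)^{-1},\qquad M_m-M_{m+1}=\big[M_m-\tfrac38X\big]_{F_{m+1}}.\tag{5}$$

The *length* of the new entry is $l_{m+1}=1+\lfloor\phi(M_m)-\phi(M_{m+1})\rfloor$. It is evaluated at the push and never updated. The *position* of entry $i$ is $p_i=l_1+\dots+l_i$, with $p_0=0$.

**Lemma 3.9.** *Suppose that the stack changes only by pushes, by removing its youngest entries, and by adding positive semidefinite matrices to $M_0$. Then $\mathrm{Push}(X)$ gives $X/4\preceq M_{m+1}\preceq X/2$, and all codes together take $O\big(n^2(p_m+\phi(M_0)+K)\big)$ bits.*

**Where to Compact.** As data arrive, neighboring matrices become closer, and the lengths overstate what is needed. We reclaim the space by rewriting the entries beyond a suitable position.

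After $e$ epochs, write $e=2^{k_1}+2^{k_2}+\cdots$ with $k_1>k_2>\cdots$. The entries that descend from the first $2^{k_1}$ epochs form *group* 1, those from the next $2^{k_2}$ epochs form group 2, and so on. Let $\gamma_i$ be the group of entry $i$, with $\gamma_0=0$. The sequence

$$\psi_i=\gamma_i-\phi(M_i)$$

is nondecreasing. A group with entries $i,\dots,i'$ has *start* $a=p_{i-1}$ and *span* $\sigma=p_{i'}-a$.

A *cut* is an integer $x\in[0,p_m)$. Let $q(x)$ be the largest index whose position is at most $x$. The cut is

- *slack* if $p_i-x\ge16(\psi_i-\psi_{q(x)})$ for all $i>q(x)$;
- *central* if $a+\sigma/4\le x\le a+\sigma/2$ for some group with $\sigma\ge100$.

Slackness lets entries far from the cut pay for their rounding errors by moving to lower positions. Centrality protects the entries near the cut from being rewritten too often.

The operation $\mathrm{Rebuild}(x)$, with $q=q(x)$, has three steps.

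1. Partition the entries $i>q$ into consecutive classes $C_1,C_2,\dots$ by the value of $\lfloor\psi_i-\psi_q\rfloor$. Each class lies within one group. Let $i_j=\max C_j$.
2. Replace these entries by the results of $\mathrm{Push}(4^{1-j}M_{i_j})$ for $j=1,2,\dots$, where $M_{i_j}$ refers to the old stack.
3. Give the $j$-th new entry center $\mathbf 0$ and the total wealth of $C_j$. It is the *successor* of each entry of $C_j$.

At the end of each epoch we call $\mathrm{Maintain}$. It adds $2^{-K}\mathbf I$ to $M_0$, calls $\mathrm{Push}(2^{-K}\mathbf I)$ to create an expert with center $\mathbf 0$, and updates the groups. It then calls Rebuild at the smallest cut that is both slack and central, if there is one.

A newly created expert and its chain of successors form a *lineage*. Passing to a successor is a *move*.

**Lemma 3.10.** *Suppose that Maintain is called fewer than $2^K$ times, that between calls the matrices change only by positive semidefinite additions to $M_0$, and that $M_0\preceq2^{K+1}\mathbf I$ always. Then:*

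*(a) At all times $m\le p_m=O(K)$, and the codes take $O(n^2K)$ bits.*

*(b) Every lineage makes $O(K)$ moves. A move from $M$ to $M'$ satisfies $M'\preceq M/2$, and the sum of $\phi(M)-\phi(M')$ over all moves of the lineage is $O(K)$.*

### 3.5. Stacked Online Newton Step

SONS combines the ball experts, the stack, and one uncompressed Newton expert. We call the latter the *junior* expert. It covers the time until the next epoch begins. Appendix C.3 specifies how the stored numbers are rounded to words.

**Algorithm 1** One run of SONS, with parameter $K$

1. Create ball experts with radii $1,2,4,\dots,2^K$ and $n$. Create the junior expert with $(\omega,\mathbf c,A)=(1,\mathbf 0,n\mathbf I)$, and an empty stack. Set $P=0$.
2. **Repeat** Steps 3–7 until the variance of the run reaches $2^K$.
3. Let $\boldsymbol\theta_t$ be the sum of all bets. Play $\mathbf w_t$, compute $\mathbf v_t$, and update the ball experts.
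4. Close the junior's stage if it has lasted $n$ rounds or the period ends.
5. Let $N$ be the sum of $\mathbf v\mathbf v^\top$ over the common stage of the stack experts. Close this stage if the epoch ends, if a phase of the radius-$n$ expert ends, or if $n$ divides $t$ and $N\not\preceq n\mathbf I+P$. On closing, update the centers and wealths, and add $N$ to $M_0$ and to $P$.
6. If the epoch ends, call Maintain, transferring the junior's wealth to the newly created expert, and set $P=0$. Whenever the stack has changed, recompute $\mathbf b$ and $B$.
7. If the period ends, reset the junior to $(\mathbf c,A)=(\mathbf 0,n\mathbf I)$ and deposit 1 with it.

In the original units, define

$$\Lambda_s=\log_2\Big(2+\frac1{G^2}\sum_{t=1}^s\|\mathbf g_t\|^2\Big)\le\log_2(2+s).\tag{6}$$

**Theorem 3.11.** *Let Assumptions 3.1 and 3.2 hold. SONS uses one gradient and at most one Euclidean projection per round. In the cost model of Section 3.1, it uses $O(d^2+d\log T)$ memory and $O(d^2+d\log T)$ amortized time per round. For all $[r,s]\subseteq[T]$, $\mathbf w\in\mathcal W$ and $0<\eta\le1/(3GD)$,*

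$$\sum_{t=r}^s\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle\le\eta\sum_{t=r}^s\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle^2+O\Big(\frac{d\Lambda_s}{\eta}\Big).\tag{7}$$

*If $f_r,\dots,f_s$ are $\alpha$-exp-concave, then*

$$\mathrm{Regret}([r,s])\le O\big(d(1/\alpha+GD)\Lambda_s\big).\tag{8}$$

*On every interval, whatever the curvature,*

$$\mathrm{Regret}([r,s])\le O\Bigg(D\sqrt{\Lambda_s\sum_{t=r}^s\|\mathbf g_t\|^2}+GD\Lambda_s\Bigg).\tag{9}$$

**Corollary 3.12.** *Let Assumption 3.3 also hold, and put $\Lambda^*_s=\log_2(2+HD/G+HL^*_{1,s}/G^2)$. If $f_r,\dots,f_s$ are $\alpha$-exp-concave, then*

$$\mathrm{Regret}([r,s])\le O\big(d(1/\alpha+GD)\Lambda^*_s\big).$$

*On every interval,*

$$\mathrm{Regret}([r,s])\le O\Big(D\sqrt{HL^*_{r,s}\Lambda_s^*}+(GD+HD^2)\Lambda_s^*\Big).$$

**Remark.** Both small-loss bounds remove the factor $\log L^*_{r,s}$ from the corresponding bounds of USIA. Exp-concavity is needed only on the interval in question, so the type of the functions and the value of $\alpha$ may change over time.

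**Parameter Setting.** SONS needs $G$ and $D$, and it uses $T$ only to fix the word length. It needs neither $\alpha$ nor $H$, and it never evaluates a function value.

## 4. Conclusion

For bounded gradients, a bounded domain and $d\ge\log T$, the regret bound of ONS can be obtained on every interval, without knowing the curvature, at the memory and amortized time of one ONS.

The result has several limits. The constants are large, and we have not analyzed inexact arithmetic inside a round. Strongly convex functions obtain a logarithmic bound only through exp-concavity, so with a factor $d$ that USIA avoids. On short intervals, FLH with $T$ experts has the finer bound $O(d\log(s-r+2)+\log s)$, and we do not know whether that is attainable at our cost.

## A. Analysis of the Experts

### A.1. Proof of Lemma 3.5

The case $\tau\le0$ is immediate from $\|\mathbf w\|\le1$.

Let $\tau>0$. The vector $\tilde{\mathbf g}$ is either $\mathbf g_t$ or its component orthogonal to $\boldsymbol\nu$. Hence $\|\tilde{\mathbf g}\|\le\|\mathbf g_t\|$ and $\|\mathbf v_t\|\le\frac{\sqrt2}4\|\mathbf g_t\|$. Since $\langle\tilde{\mathbf g},\boldsymbol\nu\rangle\ge0$,

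$$\langle\boldsymbol\theta_t,\mathbf v_t\rangle=\tfrac\tau4\langle\tilde{\mathbf g},\mathbf w_t-\mathbf z/\tau\rangle\le0 .$$

Finally, $4\langle\mathbf v_t,(\mathbf w,1)\rangle=\langle\tilde{\mathbf g},\mathbf w_t-\mathbf w\rangle\le1$. This is at least $\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle$, because the projection satisfies $\langle\boldsymbol\nu,\mathbf w_t-\mathbf w\rangle\ge0$. ∎

The next two proofs need only $\|\mathbf v_t\|\le1$.

### A.2. Proof of Lemma 3.6

A phase has variance at most $\rho^2+1\le2\rho^2$. By (1), the wealth during a phase is $\omega\big(1+(\|\mathbf y\|^2-V)/(4\rho^2)\big)$, where $V$ is the variance so far. This is always at least $\omega/2$, and at least $3\omega/2$ at an exit. Every phase thus starts with wealth at least 1.

Suppose that the complete phases inside $J$ consist of $a$ exits and $b$ timeouts. Then $b\le V_J/\rho^2$. Also $(3/2)^a2^{-b}\le2^{3K}$, so $a\le2b+6K$. At most two more phases meet $J$.

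The sum over any subinterval of a phase has norm at most $2\rho+(2\rho+1)\le5\rho$. Multiplying by the number of phases bounds $\|\mathbf y_J\|$. ∎

### A.3. Proof of Lemma 3.7

Put

$$x=\varepsilon\langle\mathbf c,\mathbf y\rangle,\qquad a=\varepsilon\|\mathbf y\|_{A^{-1}}^2,\qquad b=\varepsilon^2\|\mathbf c\|_N^2+\varepsilon\operatorname{tr}(A^{-1}N).$$

In a short stage, $|x|\le0.02$, $a\le0.1$ and $b\le0.01$. By (1), the wealth is multiplied by

$$1+x+x^2+a-b\ge e^x\big(1+e^{-x}(a-b)\big)>0 .$$

Using $\ln(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, we get

$$\ln\frac{\omega'}\omega\ge x+0.98a-1.03b-1.05(a^2+b^2)\ge x+\frac a2-2b.\tag{10}$$

Let $h$ be the objective in (3), and let $\boldsymbol\Delta=\mathbf c'-\mathbf c$. We use $\langle\mathbf y,\boldsymbol\Delta\rangle\le\frac12\|\mathbf y\|^2_{A^{-1}}+\frac12\|\boldsymbol\Delta\|_A^2$, then $A\succeq N/2$, and then Cauchy–Schwarz:

$$\begin{aligned}h(\mathbf c')&\le\langle\mathbf c,\mathbf y\rangle+\tfrac12\|\mathbf y\|_{A^{-1}}^2-\|\mathbf c'\|_N^2-\tfrac14\|\boldsymbol\Delta\|_N^2\\&\le\langle\mathbf c,\mathbf y\rangle+\tfrac12\|\mathbf y\|_{A^{-1}}^2-\tfrac15\|\mathbf c\|_N^2 .\end{aligned}$$

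Since $2\varepsilon\le1/5$, (10) gives $h(\mathbf c')\le\varepsilon^{-1}\ln(\omega'/\omega)+2\operatorname{tr}(A^{-1}N)$.

The eigenvalues of $A^{-1}N$ lie in $[0,2]$, where $\xi\le2\ln(1+\xi)$. Hence $\operatorname{tr}(A^{-1}N)\le2\ln(\det A'/\det A)$. Optimality of $\mathbf c'$ gives $h(\mathbf u)\le h(\mathbf c')-\|\mathbf u-\mathbf c'\|^2_{A'}$, and (4) follows. ∎

## B. Analysis of the Stack

### B.1. Proof of Lemma 3.8

Let $Z=F^{-1/2}XF^{-1/2}$. We encode a symmetric matrix $\hat Z$ with $\|Z-\hat Z\|_{\rm op}\le1/10$, and set $[X]_F=F^{1/2}\hat ZF^{1/2}$.

An integer $z$ has a self-delimiting code of $O(\log(2+|z|))$ bits. By Jensen's inequality, a vector in $\mathbb Z^n$ of norm at most $\mu\sqrt n$ therefore takes $O(n\log(2+\mu))$ bits.

**Coarse step.** Write $Z=\sum_{k=1}^n\mathbf a_k\mathbf a_k^\top$, where the numbers $\lambda_k=\|\mathbf a_k\|^2$ are the eigenvalues of $Z$. Let $b_k=\lceil\log_2(1+\lambda_k)\rceil$. Round each coordinate of $\mathbf a_k$ to the nearest multiple of $2^{-b_k}/\lceil\sqrt n\rceil$, and call the result $\hat{\mathbf a}_k$.

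Storing $b_k$ and $\hat{\mathbf a}_k$ takes $O(n(1+\log(1+\lambda_k)))$ bits, and these amounts sum to the claimed bound. Since $\|\hat{\mathbf a}_k-\mathbf a_k\|\le1/(2+2\lambda_k)$, each matrix $\hat{\mathbf a}_k\hat{\mathbf a}_k^\top-\mathbf a_k\mathbf a_k^\top$ has nuclear norm at most 1. The residual $R=Z-\sum_k\hat{\mathbf a}_k\hat{\mathbf a}_k^\top$ thus has nuclear norm at most $n$.

**Greedy step.** While $\|R\|_{\rm op}>1/10$, take a unit eigenvector $\mathbf e$ whose eigenvalue has the largest modulus, and let $\varsigma$ be the sign of that eigenvalue. Round the coordinates of $\mathbf e$ to the nearest multiples of $1/(5\lceil\sqrt n\rceil)$, so that $\|\hat{\mathbf e}-\mathbf e\|\le0.1$. Record $(\varsigma,\hat{\mathbf e})$ in $O(n)$ bits, and subtract $\varsigma\hat{\mathbf e}\hat{\mathbf e}^\top/20$ from $R$. At the end, set $\hat Z=Z-R$.

To count the steps, let $h(\xi)=\sqrt{1+\xi^2}-1$. The potential $\operatorname{tr}h(R)$ is nonnegative and starts at no more than $n$. Its gradient $h'(R)$ is 1-Lipschitz in the Frobenius norm. Indeed, if $R$ and $S$ have eigenpairs $(\lambda_i,\mathbf x_i)$ and $(\mu_j,\mathbf z_j)$, then

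$$\|h'(R)-h'(S)\|_F^2=\sum_{i,j}\big(h'(\lambda_i)-h'(\mu_j)\big)^2\langle\mathbf x_i,\mathbf z_j\rangle^2\le\|R-S\|_F^2 .$$

As $h'$ is odd and increasing,

$$\varsigma\,\hat{\mathbf e}^\top h'(R)\hat{\mathbf e}\ge(1-0.2-0.01)\,h'(\|R\|_{\rm op})\ge0.078 .$$

Each step therefore lowers the potential by at least $0.078/20-1.1^4/800\ge1/500$. There are at most $500n$ steps, each with one eigendecomposition. Decoding adds up $O(n)$ rank-one matrices and multiplies by $F^{1/2}$ on both sides. ∎

### B.2. Proof of Lemma 3.9

We maintain the invariant $F_i\preceq5M_i$. It holds initially, and additions to $M_0$ preserve it. Consider a push, and write $F,M,F',M',l$ for $F_m,M_m,F_{m+1},M_{m+1},l_{m+1}$.

By Lemma 3.8, $X\preceq U\preceq1.1F+X$. Hence $U^{-1}\preceq X^{-1}$, and the second code gives $\frac{10}{11}X\preceq F'\preceq\frac{10}9X$. The third code then gives

$$\big(\tfrac38-\tfrac19\big)X\preceq M'\preceq\big(\tfrac38+\tfrac19\big)X .$$

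Thus $X/4\preceq M'\preceq X/2$ and $M'\preceq F'\preceq5M'$.

Since $\phi(M)-\phi(M')\le l$, the quantities that govern the three code lengths satisfy

$$\begin{aligned}
\phi(F+X)-\phi(F)&\le\phi(6M)-\phi(F)\le3+l+\phi(F')-\phi(F),\\
\phi(U^{-1}+X^{-1})-\phi(U^{-1})&=\phi(U+X)-\phi(X)\le\phi(8M)-\phi(M')\le3+l,\\
\phi(F'+M-\tfrac38X)-\phi(F')&\le\phi(2M)-\phi(M')\le1+l .
\end{aligned}$$

So entry $i$ takes at most $Cn^2\big(13l_i+\phi(F_i)-\phi(F_{i-1})\big)$ bits, for an absolute constant $C$. The frame terms telescope, and $\phi(F_m)-\phi(F_0)\le3+\phi(M_0)+K$. ∎

### B.3. Proof of Lemma 3.10

**One rebuild.** Let $x$ be a slack cut, let $q=q(x)$, and let $M'_j$ be the matrix of the $j$-th new entry. By induction on $j$, every push is legal and

$$4^{-j}M_{i_j}\preceq M_j'\preceq M_{i_j}/2 .$$

Indeed, $M_{i_1}\preceq M_q$, and $4^{-j}M_{i_{j+1}}\preceq4^{-j}M_{i_j}\preceq M_j'$.

Take $i\in C_j$ and put $\Delta=\psi_i-\psi_q\le(p_i-x)/16$. Then

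$$j\le1+\Delta,\qquad \phi(M_q)-\phi(M_i)\le\Delta,\qquad \phi(M_i)-\phi(M_{i_j})<1 .$$

It follows that $M_j'\preceq M_i/2$ and

$$\phi(M_i)-\phi(M_j')\le1+2j\le3+(p_i-x)/8.\tag{11}$$

The position $p'$ of the successor of entry $i$ satisfies

$$p'\le p_q+j+\phi(M_q)-\phi(M_j')\le x+4+4\Delta\le x+4+(p_i-x)/4.\tag{12}$$

**Few cuts fail to be slack.** When Maintain looks for a cut, all matrices lie between $2^{-K-2}\mathbf I$ and $2^{K+1}\mathbf I$, and there are at most $K$ groups. So $\psi_m-\psi_0\le3K+3$.

Let $x_1$ be the smallest cut that is not slack, and let $k_1>q(x_1)$ violate the condition. Let $x_2$ be the smallest non-slack cut with $x_2\ge p_{k_1}$, with violating index $k_2$, and continue in this way. The intervals $[x_j,p_{k_j})$ cover all non-slack cuts. The $j$-th of them contains fewer than $16(\psi_{k_j}-\psi_{q(x_j)})$ integers. Since $q(x_{j+1})\ge k_j$, at most $16(3K+3)$ cuts are not slack.

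**Proof of (a).** A group of span $\sigma\ge100$ contains at least $\sigma/5$ central cuts. The groups with no slack central cut therefore have total span at most

$$\Gamma=100K+80(3K+3).$$

If Maintain does not rebuild, then $p_m\le\Gamma$. Otherwise its cut lies in the first group that has a slack central cut, so $x\le\Gamma+p_m/2$. By (12), the last position after the rebuild is at most $\frac58p_m+\Gamma+4$.

The push in each call adds at most $2K+4$ to $p_m$. By induction, $p_m=O(K)$ at all times. Lemma 3.9 then bounds the number of bits.

**Proof of (b).** Fix a lineage, and let $p^\circ=O(K)$ be its first position. Its position $p$ changes only at its moves, which are the rebuilds with $x<p$. By (12),

$$p'-p\le4-\tfrac34(p-x).\tag{13}$$

Call a move *inner* if the cut is central in the lineage's own group. Otherwise the cut is central in an older group, and we call the move *outer*. An outer move has $p-x\ge50$, so it lowers the position by at least 26.

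Divide the life of the lineage into *spells*, separated by outer moves and by the times at which its group merges with other groups. A merge at least doubles the number of epochs in the group, so there are at most $K$ merges.

During a spell, the start $a$ of the group is fixed. Its span changes only at rebuilds whose cut is central in this group. By (12) for the last entry of the group, such a rebuild changes the span from $\sigma$ to at most

$$\tfrac34(x-a)+\tfrac14\sigma+4\le\tfrac58\sigma+4\le\tfrac23\sigma .$$

We claim that in a spell with $k$ inner moves, the net change in position is at most $25-k$.

- For $k\le5$, (13) bounds the change by $4k\le25-k$.
- For $k\ge6$, let $\sigma$ be the span before the first move. Before that move, $p-a>\sigma/4$. After the last move, $p-a\le(2/3)^k\sigma\le\sigma/8$. The span before the last move is at least 100, so $\sigma\ge100(3/2)^{k-1}\ge8k$. The change is thus at most $-k$.

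Let $k_{\rm in}$ and $k_{\rm out}$ count all inner and outer moves. There are at most $1+K+k_{\rm out}$ spells, and positions are positive. Hence

$$0\le p^\circ+25(1+K+k_{\rm out})-k_{\rm in}-26k_{\rm out},$$

which gives $k_{\rm in}+k_{\rm out}=O(K)$. Summing (13) now shows that $\sum(p-x)=O(K)$ over all moves. Together with (11), this proves (b). ∎

## C. Proofs of the Main Results

We first analyze Algorithm 1 with exactly stored numbers, and then round them.

### C.1. Regret Bounds of Theorem 3.11

Fix a run with parameter $K$.

**The lemmas apply.** The junior's stages have at most $n$ rounds, so they are short.

A stage of the stack lies within one phase of the radius-$n$ expert, so $\|\mathbf y\|\le5n$ and $\operatorname{tr}N\le2n^2$. The test in Step 5 is made every $n$ rounds, so $N\preceq2n\mathbf I+P$. Every $M_i$ has received all closed stages of the current epoch, so $M_i\succeq P$. These stages are therefore short as well, and all wealths are positive.

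The deposits total at most $(K+3)(2^K+2)\le2^{3K}-3$. Every wealth thus stays below $2^{3K}$. Also $M_0\preceq(2^K+2)\mathbf I$, so Lemma 3.10 applies.

Let $J$ be an interval of the run. Apply Lemma 3.6 with the largest power of two $\rho\le\max\{1,\sqrt{V_J/K}\}$ to get

$$\|\mathbf y_J\|=O\big(\sqrt{V_JK}+K\big).\tag{14}$$

**The second-order bound.** We show that for all $\|\mathbf u\|\le1$,

$$\langle\mathbf y_J,\mathbf u\rangle\le2\|\mathbf u\|_{N_J}^2+O(nK).\tag{15}$$

The part of $J$ before the first start of a period has variance at most $n^2K+1$. By (14), it contributes $O(nK)$.

On the rest of $J$, follow the junior until the epoch ends, and then follow the lineage created at that time. Stop when $J$ ends, treating a truncated stage as closed. Sum (4) over these stages. There are four contributions.

*Wealth terms.* The wealth we follow starts at no less than 1, ends below $2^{3K}$, and never decreases between stages. These terms sum to at most $O(nK)$.

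*The junior's other terms.* Each period starts with $\mathbf c=\mathbf 0$ and $A=n\mathbf I$. Its distance terms telescope to at most $n$. Its determinant terms sum to at most $4n\ln(K+2)$, by the AM–GM inequality. There are at most $\sqrt K$ periods, so the total is at most $O(nK)$.

*Determinant terms of the lineage.* For $A=n\mathbf I+M$,

$$\log_2\frac{\det(A+N)}{\det A}\le\log_2\frac{\det(M+N)}{\det M}=n\big(\phi(M+N)-\phi(M)\big).$$

Along the lineage, $\phi$ starts at no less than $-K-2$, ends at no more than $K+1$, and decreases only at moves. By Lemma 3.10(b), these terms sum to $O(nK)$.

*Distance terms of the lineage.* These telescope, except when $2^{-K}\mathbf I$ is added and when the center is set to $\mathbf 0$. The additions cost at most $4\cdot2^{-K}$ each, and at most 4 in total.

Let $M^{(0)},\dots,M^{(k)}$ be the matrices at creation and after each move within $J$. Setting the center to $\mathbf 0$ costs at most $\sum_j\big(n+\|\mathbf u\|^2_{M^{(j)}}\big)$. Each $M^{(j+1)}$ is at most half the sum of $M^{(j)}$ and everything added since. Summing over $j$ gives

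$$\sum_{j=0}^kM^{(j)}\preceq2M^{(0)}+N_J+\mathbf I\preceq N_J+2\mathbf I .$$

As $k=O(K)$, the distance terms sum to at most $\|\mathbf u\|^2_{N_J}+O(nK)$. This proves (15).

**Combining the runs.** A run with $K>4$ begins only after variance $2^{K/4}$ has accumulated. Hence $K\le4\Lambda_s$ up to round $s$. The parameters grow geometrically, so (14) and (15) hold for every $J=[r,s]$ with $\Lambda_s$ in place of $K$.

Fix $\mathbf w\in\mathcal W$ and $0<\eta\le1/3$, and let $\xi_t=4\langle\mathbf v_t,(\mathbf w,1)\rangle$. The vector $\mathbf u=2\eta(\mathbf w,1)$ has norm at most 1, so (15) gives

$$\sum_{t=r}^s(\xi_t-\eta\xi_t^2)\le O(n\Lambda_s/\eta).$$

The map $\xi\mapsto\xi-\eta\xi^2$ is increasing on $(-\infty,1]$. By Lemma 3.5, we may therefore replace $\xi_t$ by $\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle$. Undoing the rescaling gives (7). Taking $\eta=\beta/2$ and applying Lemma 3.4 gives (8).

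For (9), convexity and Lemma 3.5 bound the rescaled regret by $4\sqrt2\|\mathbf y_J\|$. Now apply (14) with $V_J\le\sum_{t\in J}\|\mathbf g_t\|^2$.

### C.2. Running Time

Consider a run of $t$ rounds. Forming $\boldsymbol\theta$, updating the running sums and updating the ball experts take $O(n^2+nK)$ per round. The junior's updates and the test in Step 5 cost $O(n^3)$ each and occur $O(1/n)$ times per round on average.

The stack is empty during the first epoch, and closing its stage then costs $O(n^2)$. Every complete epoch has at least $n^2K^{3/2}$ rounds. For the remaining costs we may therefore assume $t\ge n^2K^{3/2}$.

To close a stage, we decode the entries in order, keeping $O(1)$ matrices at a time. We update each center and wealth and accumulate $\mathbf b$ and $B$. By Lemmas 3.8 and 3.10(a), this takes $O(Kn^3)$. The work on the stack falls into three parts.

- **Phase ends.** By Lemma 3.6, there are $O(t/n^2+K)=O(t/n^2)$ of them. They cost $O(tnK)$ in total.
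- **Stages closed by the test.** Each such stage at least doubles $\det(n\mathbf I+P)$. Since $\operatorname{tr}P\le2n^2K^{3/2}$, an epoch has $O(n\log K)$ of them. They cost $O(n^4K\log K)$ per epoch.
- **Epoch ends.** Maintain finds its cut in $O(Kn^3+K^2)$ time and makes $O(K)$ pushes, for a total of $O(Kn^4+K^2)$. Rebuild reads the old codes in order while writing the new ones to a second array, so it also keeps only $O(1)$ matrices at a time.

There are $O(t/(n^2K^{3/2}))$ epochs. The run therefore takes $O(t(n^2+nK))$ time, and $K=O(\log T)$.

### C.3. Rounding and Memory

Besides $O(n^2K)$ bits of codes, the state consists of $O(1)$ matrices, $O(K)$ vectors and $O(K)$ scalars. All their entries have magnitude at most $\mathrm{poly}(n,T)$. Fix a power of two $\zeta=\Theta((nT)^{-c})$, for a sufficiently large absolute constant $c$. We round to multiples of $\zeta$ as follows.

- **Feedback.** Round each coordinate of $\mathbf v_t$ in a direction that does not increase $\langle\boldsymbol\theta_t,\mathbf v_t\rangle$. We still have $\|\mathbf v_t\|\le1$. All running sums, including $M_0$ and $P$, are then exact multiples of $\zeta^2$. The quantities $\mathbf y_J$, $N_J$ and $V_J$ change by at most 1 in norm, so (14) and (15) carry over to the unrounded vectors.
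- **Wealths.** Round up at the end of each phase or stage. This amounts to extra deposits of at most 1 in total.
- **The combined bet.** Round the entries of $\mathbf b$ and $B$. Then $\boldsymbol\theta_t$ differs from the true sum of the bets by $O(n^2\zeta)$, so the total wealth exceeds the deposits by at most 1.
- **Centers.** Round each coordinate toward zero, which keeps $\|\mathbf c\|\le1$. This adds $O(\zeta\sqrt n\|A\|_{\rm op})$ to (4) per stage, and $O(1)$ in total.

All wealths remain below $2^{3K}$, so Appendices C.1 and C.2 still apply. Every stored number now fits in $O(1)$ words, and the codes fit in $O(n^2)$ words. The memory is $O(n^2+nK)=O(d^2+d\log T)$. This completes the proof of Theorem 3.11. ∎

### C.4. Proof of Corollary 3.12

Let $S=G^{-2}\sum_{t=r}^s\|\mathbf g_t\|^2$ and $\kappa=HD/G$. Assumption 3.3 and (9) give

$$S\le\frac{4H}{G^2}\big(L^*_{r,s}+\mathrm{Regret}([r,s])\big)\le\frac{4HL^*_{r,s}}{G^2}+O\big(\kappa\sqrt{S\Lambda_s}+\kappa\Lambda_s\big).$$

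By the AM–GM inequality,

$$S\le8HL^*_{r,s}/G^2+O\big((1+\kappa)^2\Lambda_s\big).\tag{16}$$

For $r=1$, we have $\Lambda_s=\log_2(2+S)\le2\sqrt{2+S}$. Then (16) gives $2+S=O\big(HL^*_{1,s}/G^2+(1+\kappa)^4\big)$, and hence $\Lambda_s=O(\Lambda_s^*)$. Substituting this into (8) gives the first bound. Substituting it and (16) into (9) gives the second. ∎
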